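\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Beyond Rank One: the Size of Semidefinite Formulations\\ for Quadratic Packing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Sagnol, the semidefinite relaxation of a quadratic packing problem is exact for every positive semidefinite objective of rank one. We ask how large a semidefinite program must be to handle all such objectives of rank $r\ge2$ within a factor $1+\eps$, when its feasible set may depend on the constraints but not on the objective. For problems with at most $N$ variables and constraints, fixed $r$, fixed small $\eps$ and large $N$, the worst-case size lies between $N^{\Omega(1/\sqrt\eps)}$ and $N^{O(r/\sqrt\eps)}$. In rank two it is therefore $N^{\Theta(1/\sqrt\eps)}$, although each single instance is approximated by $O(1/\sqrt\eps)$ second-order cone programs. If a convex quadratic penalty may be subtracted, and the error is measured against the unpenalized optimum, the size is $N^{\Theta(r/\sqrt\eps)}$, and the cube attains it. The lower bounds are unconditional and apply to arbitrary semidefinite formulations.
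\end{abstract}

\paragraph{Keywords} Semidefinite packing, low-rank objective, extended formulation, sums of squares, lower bound.

\section{Introduction}

Let $M_1,\dots,M_l$ be positive semidefinite $n\times n$ matrices with a positive definite sum. For $C\succeq0$, the \emph{quadratic packing problem} is
\[
v(C)=\max_{x\in B}\,x^TCx,\qquad B=\{x\in\R^n:\ x^TM_ix\le1,\ i\in[l]\}.
\]
We call $B$ a \emph{packing body}. The standard relaxation is the semidefinite packing problem
\begin{equation}\tag{P}\label{P}
\max\{\langle C,X\rangle:\ \langle M_i,X\rangle\le1\ (i\in[l]),\ X\succeq0\}.
\end{equation}
We write $u\cdot z$ and $|z|$ for the Euclidean inner product and norm. A \emph{$t$-junta} is a function on a product set that depends on at most $t$ coordinates.

Sagnol~\cite[Theorem~2]{Sag} proved that \eqref{P} has a solution of rank at most $\operatorname{rank}C$. Thus one feasible set, described by a matrix inequality of order $n+l$, gives $v(C)$ exactly for all $C$ of rank one. The same holds for his ``combined'' problems, which allow a penalty in the objective.

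We determine what it costs to carry this property, even approximately, to higher ranks. In rank two, accuracy $\eps$ requires a size that is a polynomial of degree $\Theta(1/\sqrt\eps)$ in the worst case, whatever inequalities and auxiliary variables are used (Theorem~\ref{main}). For combined problems of rank $r$ the degree is $\Theta(r/\sqrt\eps)$ (Theorem~\ref{comb}). Both statements are asymptotic in the size of the problem, with $r$ and a small $\eps$ fixed. Section~\ref{proofs} proves the first theorem, and the appendices prove the second.

\paragraph{Related work}
Nemirovski, Roos and Terlaky~\cite{NRT} bounded the gap of \eqref{P} by $O(\log l)$. Vavasis~\cite{Vav} gave an approximation scheme for quadratic programs with a fixed number of nonconvex directions. It subdivides a subspace determined by the objective, so it does not give one formulation for all objectives. For constraint satisfaction problems of threshold rank $r$, a number of levels of Lasserre's hierarchy~\cite{Las} linear in $r$ and polynomial in $1/\eps$ is known to suffice~\cite{BRS,GS}. Fang and Fawzi~\cite{FF} obtained the rate $O(n^2/k^2)$ at level $k$ on the sphere in $\R^n$. Our upper bounds combine their polynomial kernel method with Sagnol's theorem.

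The lower bounds are our main contribution. They use the theorem of Lee, Raghavendra and Steurer~\cite{LRS}, which converts sum-of-squares degree into size. Exponential size bounds are now known for constraint satisfaction and related problems~\cite{KL,PP}, but the hard objectives there are not restricted to fixed rank. For linear formulations of matching, Sinha~\cite{Sin} found the order of the exponent as a function of the accuracy. We know of no earlier result of this kind for objectives of fixed rank.

We borrow from Grigoriev the use of probability formulas outside their natural range~\cite{Gri1} and the grouping of characters into classes~\cite{Gri2}. Checking a hidden value through its shares is an idea from zero-knowledge proofs; see~\cite{IKOS}.

\section{Main result and consequences}

\subsection{The main result}

A \emph{formulation of size $s$} for $B$ is a set $\cF$ of symmetric matrices that contains $xx^T$ for all $x\in B$ and is an affine image of an affine section of the cone of $s\times s$ positive semidefinite matrices. It is \emph{$(r,\eps)$-accurate} if
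\[
\sup_{X\in\cF}\langle C,X\rangle\le(1+\eps)\,v(C)\qquad\text{for all }C\succeq0\text{ of rank at most }r.
\]
It may depend on $B$, $r$ and $\eps$ in any way. Let $s(N,r,\eps)$ be the least $s$ such that every packing body with $n,l\le N$ has an $(r,\eps)$-accurate formulation of size at most $s$. Sagnol's theorem gives $s(N,1,0)\le2N$.

\begin{theorem}\label{main}
There are absolute constants $c_0,\eps_0>0$ such that, for all $r\ge2$, $0<\eps\le\eps_0$ and $N\ge N_0(r,\eps)$,
\[
N^{c_0/\sqrt\eps}\ \le\ s(N,r,\eps)\ \le\ N^{2r/\sqrt\eps}.
\]
The lower bound holds for bodies in which every $M_i$ has rank one.
\end{theorem}

The hard bodies are explicit. Let $B_{\nu,t}$ be the set of linear functionals $\lambda$, on the polynomials of degree at most $t$ on $\{0,1\}^\nu$, such that
\begin{equation}\label{body}
\lambda(\varphi)^2\le1\qquad\text{for every $t$-junta $\varphi$ with values in }\{-1,1\}.
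\end{equation}
This is a packing body with at most $2^{2^t}\nu^t$ variables and constraints. We choose $t$ as a function of $\eps$. The hard objectives come from the following statement.

\begin{proposition}\label{gadget}
There is an absolute constant $c_1>0$ with the following property. For every $k\ge6$ there are finite sets $\Sigma_1,\dots,\Sigma_m$ and a map $\Gamma:\prod_j\Sigma_j\to\R^2$, which is a sum of $6$-juntas, such that:
\begin{itemize}
\item[(i)] $|\lambda(\Gamma)|\le1$ for every linear functional $\lambda$ on the span of the $6$-juntas that maps each $[-1,1]$-valued $6$-junta into $[-1,1]$;
\item[(ii)] $1+c_1/k^2-|\Gamma|^2$ is not a sum of squares of sums of $k$-juntas.
\end{itemize}
\end{proposition}

\subsection{Formulations versus algorithms}

Let $C=AA^T$, where $A$ has two columns. Then $v(C)$ is the maximum of $v(Auu^TA^T)$ over unit vectors $u\in\R^2$, and $O(1/\sqrt\eps)$ equally spaced vectors give it within a factor $1+\eps$. Each of these rank-one problems is a second-order cone program~\cite[Corollary~3]{Sag}, and a linear program when the $M_i$ have rank one. By Theorem~\ref{main}, no single formulation reproduces this efficiency.

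\begin{corollary}
There is no constant $a$ and no function $\phi$ such that $s(N,2,\eps)\le\phi(\eps)N^a$ for all $N$ and all $\eps>0$.
\end{corollary}

\section{Extension to ``combined'' problems}

Theorem~\ref{main} does not determine how the exponent depends on $r$. We can settle this when a penalty is allowed. Given $M\succeq0$, add the constraint $\langle M,X\rangle\le\tau$ to \eqref{P} and maximize $\langle C,X\rangle-\tau$. This is a combined problem in the sense of~\cite[Section~3]{Sag}, and it relaxes the maximization of $x^T(C-M)x$ over $B$.

Call a formulation \emph{strongly $(r,\eps)$-accurate} if
\[
\sup_{X\in\cF}\langle C-M,X\rangle\le\max_{x\in B}x^T(C-M)x+\eps\,v(C)
\]
for all $C,M\succeq0$ with $\operatorname{rank}C\le r$. Define $s^+(N,r,\eps)$ accordingly. By~\cite[Theorem~6]{Sag}, the feasible set of \eqref{P} is strongly $(1,0)$-accurate.

\begin{theorem}\label{comb}
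There are absolute constants $c_0,\eps_0>0$ such that, for all $r\ge2$, $0<\eps\le\eps_0$ and $N\ge N_0(r,\eps)$,
\[
N^{c_0r/\sqrt\eps}\ \le\ s^+(N,r,\eps)\ \le\ N^{15r/\sqrt\eps}.
\]
The lower bound holds for the cube $B=[-1,1]^N$.
\end{theorem}

We have not tried to optimize the constants in either theorem.

\section{Proofs of the theorems}\label{proofs}

\subsection{The upper bound in Theorem~\ref{main}}

Put $g_i=1-x^TM_ix$. Let $\cQ_k$ be the cone of polynomials $\sigma_0+\sum_i\sigma_ig_i$, where the $\sigma_i$ are sums of squares and each term has degree at most $2k$. Level $k$ of Lasserre's hierarchy is
\[
\cF_k=\{L(xx^T):\ L\text{ linear on polynomials of degree}\le2k,\ L(1)=1,\ L\ge0\text{ on }\cQ_k\}.
\]
It is a formulation of size at most $2(N+1)^k$.

For $r\ge2$, let $s$ be the first coordinate of a uniform unit vector in $\R^r$. Let $p$ be the orthogonal (Gegenbauer) polynomial of degree $k+1$ for the law of $s$, and let $\xi_{r,k}$ be its largest zero. We have
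\begin{equation}\label{zero}
1-\xi_{r,k}\le\frac{r^2}{2(k+1)^2}.
\end{equation}
This follows by the classical Euler--Rayleigh method. Indeed, $(1-s^2)p''-(r-1)sp'+\Lambda p=0$ with $\Lambda=(k+1)(k+r-1)$. Evaluating this equation and its derivative at $1$, and summing over the zeros $s_i$ of $p$, gives
\[
\frac1{1-\xi_{r,k}}\ge\frac{\sum(1-s_i)^{-2}}{\sum(1-s_i)^{-1}}=\frac{p'(1)}{p(1)}-\frac{p''(1)}{p'(1)}=\frac{\Lambda}{r-1}-\frac{\Lambda-r+1}{r+1}\ge\frac{2\Lambda}{r^2}.
\]
We shall also use the identity
\begin{equation}\label{geo}
1-w=w^j(1-w)+(1-w)^2(1+w+\dots+w^{j-1}).
\end{equation}

\begin{lemma}\label{upper}
Let $y\in\R^r$ depend linearly on $x$, with $|y|\le1$ on $B$. Then $1-\xi_{r,k}^2|y|^2\in\cQ_k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Let $u$ be a unit vector. By Sagnol's theorem, \eqref{P} has value at most $1$ for the objective $(u\cdot y)^2$. Since \eqref{P} is strictly feasible, its dual optimum is attained, and so $1-(u\cdot y)^2\in\cQ_1$.

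Write $\xi=\xi_{r,k}$, and let $q$ be the multiple of $p(s)/(s^2-\xi^2)$ with $\E q^2=1$. Orthogonality gives $\E s^2q^2=\xi^2$. As $q$ has the parity of its degree $k-1$, the function $q_u(y)=|y|^{k-1}q(u\cdot y/|y|)$ is a polynomial. Averaging over $u$, we obtain
\[
\E_u\big[q_u(y)^2(1-(u\cdot y)^2)\big]=|y|^{2k-2}(1-\xi^2|y|^2)\in\cQ_k .
\]
(By Carath\'eodory's theorem the average is a finite convex combination.) Now apply \eqref{geo} with $w=\xi^2|y|^2$ and $j=k-1$.
\end{proof}

For $\eps\le1$ and $k=\lfloor r\sqrt{2/\eps}\rfloor$, inequality \eqref{zero} gives $\xi_{r,k}^2\ge1-\eps/2\ge1/(1+\eps)$. Hence $\cF_k$ is $(r,\eps)$-accurate, which proves the upper bound.

\subsection{Two positivity lemmas}

The next lemma says that polynomials of low degree cannot detect that a distribution lies slightly outside a ball, even with the help of products of the ball's supporting inequalities. For $\psi$ uniform on $(\R/2\pi\mathbb Z)^d$ and a unit vector $u\in\R^{2d}=\mathbb C^d$, put
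\[
e(\psi)=d^{-1/2}(e^{i\psi_1},\dots,e^{i\psi_d}),\qquad h_u=1-u\cdot e(\psi)=\tfrac12|u-e(\psi)|^2 .
\]
The degree of a trigonometric polynomial is the largest $\ell_1$-norm of its frequencies.

\begin{lemma}\label{torus}
Let $K\ge d$ and $\eta>0$ satisfy $K\sqrt\eta\le d/400$. If $G\ge0$ is a trigonometric polynomial, $u_1,\dots,u_m$ are unit vectors and $\deg G+m\le K$, then
\[
\E\Big[G\prod_{j=1}^m(h_{u_j}-\eta)\Big]\ge0 .
\]
\end{lemma}

\begin{proof}
Assume $G\ne0$. Write $h_j=h_{u_j}$ and $I(t)=\E[G\prod_j(h_j+t)]$. We first show that
\begin{equation}\label{shift}
I(2\eta)\le\Lambda I(0),\qquad\Lambda=e^{d/100}.
\end{equation}
It suffices to prove this on each circle $\psi+t(1,\dots,1)$. There, with $z=e^{it}$, we have $h_j=a_j|z-z_j|^2$, where $|z_j|\le1$ and $a_j=1/(1+|z_j|^2)\ge\frac12$. By the Fej\'er--Riesz theorem, $G=|g_0(z)|^2$, where $g_0$ has degree at most $\deg G$ and either vanishes identically or has all its zeros in the closed unit disc. Let $g=g_0\prod_j\sqrt{a_j}(z-z_j)$ and $\rho=1+2\sqrt\eta$. For $|z|=1$ and $|z'|\le1$,
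\[
|\rho z-z'|^2=\rho|z-z'|^2+(\rho-1)(\rho-|z'|^2)\ge|z-z'|^2+4\eta .
\]
Thus $G\prod_j(h_j+2\eta)\le|g(\rho z)|^2$. Parseval's identity and $\rho^{2K}\le\Lambda$ give \eqref{shift}.

Let $\mu$ be the probability measure with density $G_+/I(\eta)$, where $G_+=G\prod_j(h_j+\eta)$. We bound the $\mu$-measure of $\Omega=\bigcup_j\{h_j<2\eta\}$.

If $e^{i\alpha}$ is a point of the unit circle nearest to $z\in\mathbb C$, then $|z-e^{it}|\ge\frac12|e^{i\alpha}-e^{it}|\ge|t-\alpha|/\pi$ for $|t-\alpha|\le\pi$. Hence $\E_t\exp(-|z-e^{it}|^2/(8\eta))\le\sqrt{8\eta}$. By independence and Markov's inequality, $\{h_j<2\eta\}$ has uniform measure at most $(8e\eta)^{d/2}$.

The polynomial $G_j=G_+/(h_j+\eta)$ is nonnegative and has at most $2^d\binom{K+d}{d}\le(4eK/d)^d$ frequencies. Therefore $\max G_j\le(4eK/d)^d\,\E G_j$. Moreover, $I$ is convex on $[0,\infty)$, so $\eta\sum_j\E G_j=\eta I'(\eta)\le I(2\eta)\le\Lambda I(\eta)$. Since $G_+\le3\eta G_j$ on $\{h_j<2\eta\}$ and $4e\sqrt{8e}<51$, we get
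\[
\mu(\Omega)\le3\,(51/400)^d\Lambda .
\]

Finally, let $Y=\prod_j\frac{h_j}{h_j+\eta}$ and $Z=\prod_j\frac{h_j-\eta}{h_j+\eta}$. Outside $\Omega$ we have $Z\ge Y^3$, because $1-2t\ge(1-t)^3$ on $[0,\frac13]$. Everywhere, $Z\ge Y^3-2$. Also $\E_\mu Y=I(0)/I(\eta)\ge1/\Lambda$. By Jensen's inequality,
\[
\frac{I(-\eta)}{I(\eta)}=\E_\mu Z\ge\Lambda^{-3}-6\,(51/400)^d\Lambda>0 .\qedhere
\]
\end{proof}

For rank two we need a version on a short arc. Let $e_1=(1,0)$, $c=10^{-3}$ and $\delta=c/3$. For a unit vector $u\in\R^2$, define
\[
b_u=\min\{1,(1-u\cdot e_1)/c\}\in[0,1],\qquad\sigma_u(\theta)=b_u-u\cdot\theta .
\]

\begin{lemma}\label{arc}
Let $K\ge1$ and $\eta=(1600K)^{-2}$. There is a random point $\theta$ in the closed unit disc such that $\E|e_1+c\theta|^2\ge1+\delta^2\eta$ and
\[
\E\big[q(\theta)^2a_1(\theta)\cdots a_m(\theta)\big]\ge0
\]
whenever $q$ is a polynomial, $2\deg q+m\le K$, and each $a_j$ is either some $\sigma_u$ or an affine function that is nonnegative on the disc.
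\end{lemma}

\begin{proof}
Put $\kappa=1-\eta$, $p_1=\kappa\cos\psi$, $p_2=\cos^2\psi+\kappa^2-1$ and $w=1+\delta^2p_2$. Define
\[
y=(1-\delta^2p_2,\ 2\delta p_1)/w,\qquad\theta=(y-e_1)/c .
\]
Since $|p_1|,|p_2|\le1$, we have $|\theta|\le1$. Give the angle $\psi$ a density proportional to $(w\sin^2\psi)^K$. This density increases with $\sin^2\psi$, so $\E\sin^2\psi\ge\frac12$. The first assertion follows from
\[
|y|^2-1=4\delta^2(1-\kappa^2)\sin^2\psi/w^2\ge2\delta^2\eta\sin^2\psi .
\]

The product of $w$ with an affine function of $\theta$ is a trigonometric polynomial of degree at most $2$. If $b_u=1$, then $\sigma_u\ge0$. Otherwise $\sigma_u=(1-u\cdot y)/c$ and $u=(1-\delta^2a^2,2\delta a)/(1+\delta^2a^2)$ for some real $a$. In that case $w\sigma_u$ is a positive multiple of $P_a=a^2-2ap_1+p_2$. If $|a|\ge1$, then $P_a\ge\min_\pm(\cos\psi\pm\kappa)^2\ge0$. If $a=\cos\beta$, then
\[
P_a=(\kappa-\cos(\psi-\beta))(\kappa-\cos(\psi+\beta)),
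\]
which is a product of two factors $h-\eta$ of Lemma~\ref{torus} with $d=1$. After multiplication by the density, the integrand has total degree at most $4K$. As $4K\sqrt\eta=1/400$, that lemma applies.
\end{proof}

We shall use independent two-valued variables whose two ``probabilities'' add up to one but may be negative. If these variables have means $\pi_j$ and variances $v_j$, then every multilinear polynomial $q$ satisfies
\begin{equation}\label{var}
\E q^2=\sum_J\big(\partial_Jq(\pi)\big)^2\prod_{j\in J}v_j ,
\end{equation}
as one sees by expanding $q$ around $\pi$.

\subsection{Proof of Proposition~\ref{gadget}}

The point $\theta$ of Lemma~\ref{arc} will be encoded as an average over many cells. For each direction $u$, a cell carries a witness for the inequality $u\cdot\theta\le b_u$, and the law of this witness does not depend on $\theta$. False witnesses must be penalized, but one penalty per direction would make the objective too large. We therefore let all directions share the same penalty terms, and use secret sharing so that a shared term does not reveal $\theta$.

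Take $\theta$ and $\eta$ from Lemma~\ref{arc} with $K=156k$. Let $U\subset\R^2$ be the set of $J$-th roots of unity, where $J$ is a large multiple of $4$. Let $\varrho\in(0,\frac12)$ be small. An integer $R$ will tend to infinity after $k$, $J$ and $\varrho$ are fixed.

\paragraph{Step 1: one cell.}
Given $\theta$, a cell has the following independent \emph{atoms}.
\begin{itemize}
\item A \emph{seed} $(\iota,\zeta,\tau)\in\{0,1\}\times U\times[0,1]$. Here $\tau$ is uniform and independent of $(\iota,\zeta)$, which has probability $(1+\iota\,\zeta\cdot\theta/2)/(2J)$.
\item For each $u\in U$, a bit $F_u$ that equals $1$ with signed probability $\sigma_u(\theta)/2$.
\end{itemize}
Put $D_u=-u\cdot\zeta$ if $\iota=0$, $F_u=1$ and $\tau<-u\cdot\zeta$. Otherwise put $D_u=u\cdot\zeta$. Then $D_u\ge u\cdot\zeta$ always, and $\zeta$ has mean $\theta/8$.

Suppose that $u\cdot\zeta=z$ for exactly $m_z\ge1$ roots $\zeta$. By symmetry about $u$, this value has probability $(m_z/J)(1+z\,u\cdot\theta/4)$. The change of sign moves the mass $(m_z/J)|z|\sigma_u/4$ from each $z<0$ to $-z$. Hence
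\begin{equation}\label{law}
\Pr[D_u=z]=(m_z/J)(1+zb_u/4).
\end{equation}
This is a true probability law. It does not depend on $\theta$, and its mean is $b_u/8$.

The cell also has five \emph{shares} $s_1,\dots,s_5\in\FF^U$. They are uniform subject to their sum being the indicator vector of $\zeta$. Let $A_u(D)\in\FF^U$ be the indicator vector of $\{\zeta':u\cdot\zeta'>D\}$. The \emph{record of type $u$} consists of $D_u$ and the five bits
\begin{equation}\label{check}
\beta_{u,p}=\langle A_u(D_u),s_p\rangle\in\FF,\qquad p=1,\dots,5 .
\end{equation}
These bits have sum zero, because $u\cdot\zeta\le D_u$. Shares and records are called \emph{items}.

\paragraph{Step 2: the blocks.}
Take $R^{11}$ independent cells, five families of $R^4$ \emph{share blocks}, and $R^6$ \emph{record blocks}. Store the $p$-th share of each cell in a random block of family $p$, and each record in a random record block. All these choices are uniform and independent.

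For a set $S$ of blocks, let $n_a$ be the number of records of cell $a$ stored in $S$. Call $a$ \emph{heavy for $S$} if $n_a\ge2$ or if at least three of its items are stored in $S$. For large $R$ we can fix a placement with two properties.
\begin{itemize}
\item[(A)] For each share block, record block and type $u$, between $R/2$ and $2R$ cells have a share in the first block and their record of type $u$ in the second.
\item[(B)] If $|S|\le2k$, at most $12k$ cells are heavy for $S$, and $\sum_{a\text{ heavy}}(1+n_a)\le36k$.
\end{itemize}
Property (A) holds with probability tending to one, by Chernoff's bound. It implies that each record block holds between $R^5/2$ and $2R^5$ records of each type.

For (B), fix $S$. Put $\omega_a=\max(1,n_a-1)$ if $a$ is heavy, and $\omega_a=0$ otherwise. For $j\ge1$ we have $\Pr[\omega_a\ge j]=O(R^{-6-6j})$. So $\E R^{\omega_a}=1+O(R^{-11})$, and $\E R^{\sum\omega_a}=O(1)$. Thus $\sum\omega_a>12k$ has probability $O(R^{-12k-1})$. There are $O(R^{12k})$ sets $S$, and $1+n_a\le3\omega_a$ for heavy cells. This proves (B).

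The blocks are the coordinates in Proposition~\ref{gadget}. The alphabet of a block consists of all possible values of its items. A share may be any vector in $\FF^U$. A record of type $u$ may be any value in $u\cdot U$ together with five bits of sum zero.

\paragraph{Step 3: the map $\Gamma$ and its bound.}
Consider an arbitrary assignment of the blocks. A cell $a$ is \emph{bad} if its shares do not add up to the indicator vector of a single root. Let $\zeta_a$ be that root, or $0$ if $a$ is bad. A pair consisting of a share block and a record block is \emph{bad} if some equation \eqref{check} between their items fails, whatever its type. A record block is \emph{bad} if, for some $u$, the mean of its values $D_u$ exceeds $b'_u=b_u/8+\varrho$.

Let $V_0,V_1,V_2$ be the fractions of bad cells, bad pairs and bad record blocks. Put
\[
V=\tfrac13(V_0+V_1+V_2),\qquad Y=R^{-11}\sum_a\zeta_a,\qquad\Gamma_0=(1-V)e_1+8cY .
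\]

Fix $u\in U$. For a cell $a$, consider the five pairs formed by the blocks of its shares and the block of its record of type $u$. The $6$-junta
\[
D_{a,u}-u\cdot\zeta_a+2\cdot\one[a\text{ bad}]+2\cdot\#\{\text{bad pairs among these five}\}
\]
takes values in $[0,14]$. Indeed, if nothing is bad, adding the equations \eqref{check} gives $u\cdot\zeta_a\le D_{a,u}$. For a record block, the $1$-junta
\[
b'_u-(\text{mean of its values }D_u)+\one[\text{block bad}]
\]
takes values in $[0,3]$.

Average the first junta over the cells. Add the average of the second over the record blocks, weighted by their numbers of records of type $u$. The values $D_{a,u}$ cancel. By (A), each indicator has a coefficient no larger than in $60V$; for a pair, the coefficient is at most $4R^{-10}$, and there are $5R^{10}$ pairs. Consequently,
\begin{equation}\label{cert}
b'_u-u\cdot Y+60V
\end{equation}
is a sum of nonnegative $6$-juntas whose maxima add up to at most $14+3+60<120$.

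Let $\lambda$ be as in (i), and put $v=1-\lambda(1-V)$. We have $|\lambda(1-V)|\le1$ and $|\lambda(Y)|\le1$. Replacing $\lambda$ by $-\lambda$ if necessary, we may assume $0\le v\le1$. A $[0,1]$-valued $6$-junta $\varphi$ satisfies $\lambda(1-2\varphi)\le1$, that is, $\lambda(\varphi)\ge-(1-\lambda(1))/2$. Applying this to the terms of \eqref{cert} gives
\[
u\cdot\lambda(Y)\le b'_u+60v .
\]
If $u\cdot e_1\ge\frac12$, it follows that
\[
u\cdot\lambda(\Gamma_0)\le u\cdot e_1-v/2+cb_u+8c\varrho+480cv\le1+\varrho .
\]
If $u\cdot e_1<\frac12$, then $u\cdot\lambda(\Gamma_0)\le\frac12+8c$. Therefore
\[
\Gamma=\frac{\cos(\pi/J)}{1+\varrho}\,\Gamma_0
\]
satisfies (i).

\paragraph{Step 4: averaging over the shares.}
Fill the blocks as in Step~1. Let $\E_\theta$ be the signed expectation given $\theta$, and let $\tE$ be its average over $\theta$. In this step and the next we prove that
\begin{equation}\label{psd}
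\tE q^2\ge0\qquad\text{for }q=\sum_{|S|\le k}q_S,
\end{equation}
where $q_S$ is any function of the blocks in $S$.

For $\gamma=(\gamma_1,\dots,\gamma_5)\in(\FF^U)^5$, let $\chi_\gamma=(-1)^{\sum_p\langle\gamma_p,s_p\rangle}$. Let $\bar\gamma\in\FF^U$ be the most frequent entry of $\gamma$, with ties going to the earliest position, and put $\gamma^\circ=(\gamma_p-\bar\gamma)_p$. Then $\gamma^\circ$ is a canonical representative of $\gamma$ modulo constant $5$-tuples. So, given the atoms, the distinct characters $\chi_{\gamma^\circ}$ are orthonormal, and
\[
\chi_\gamma=(-1)^{\bar\gamma(\zeta)}\chi_{\gamma^\circ}.
\]

Expand $q_S$ in characters of the shares and bits $\beta$ stored in $S$. The coefficients depend on the values $D$ stored in $S$. By \eqref{check}, each character becomes a product $\prod_a\chi_{\gamma_a}$ over the cells, where the $\gamma_a$ depend only on the character and on those values $D$.

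Suppose that $a$ is not heavy for $S$. If it has no record in $S$, at least three entries of $\gamma_a$ vanish, so $\bar\gamma_a=0$. If it has a record of type $u$ in $S$, at least four entries lie in $\{0,A_u(D_{a,u})\}$, and hence so does $\bar\gamma_a$. In both cases $\bar\gamma_a(\zeta_a)=0$.

By orthonormality, the average of $q^2$ over the shares is a sum of squares of functions
\[
f=\sum_{|S|\le k}f_S,
\]
where $f_S$ depends only on the values $D$ stored in $S$ and on the roots $\zeta_a$ of the cells heavy for $S$. It remains to prove $\tE f^2\ge0$.

\paragraph{Step 5: averaging over the atoms.}
Fix $\theta$. Let $E_a$ be the signed expectation over the atoms of cell $a$, and let $E_{a,u}$ be the same expectation conditional on $D_{a,u}$. The latter is well defined, and its denominators are the constants \eqref{law}. The operators $E_a$, $E_{a,u}-E_a$ and $1-E_{a,u}$ are mutually annihilating idempotents. They are self-adjoint for the bilinear form $\E_\theta[fg]$, and operators of different cells commute.

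For a set $T$ of cells, put $P_T=\prod_{a\in T}(1-E_a)\prod_{a\notin T}E_a$. Say that $S$ \emph{covers} $T$ if each cell of $T$ has a record in $S$ or is heavy for $S$. Then $P_Tf_S=0$ unless $S$ covers $T$.

For each $T$ that is covered by a set of at most $k$ blocks, fix one such set $S_T$. Let $T_0$ consist of the cells of $T$ that are heavy for $S_T$. Every other $a\in T$ has exactly one record in $S_T$; call its type $u(a)$. For each partition $T\setminus T_0=T_1\cup T_2$, put
\[
P=\prod_{a\in T_0}(1-E_a)\prod_{a\in T_1}(1-E_{a,u(a)})\prod_{a\in T_2}(E_{a,u(a)}-E_a)\prod_{a\notin T}E_a .
\]
Then $\E_\theta f^2$ is the sum of $\E_\theta(Pf)^2$ over all these operators. Their index set does not depend on $\theta$.

Fix $P$. The function $Pf$ depends only on $\theta$, on the atoms of the cells in $T_0\cup T_1$, and on the values $D_{a,u(a)}$ for $a\in T_2$. To bound its degrees, take a set $S$ that covers $T$, and let $H$ be the set of cells heavy for $S\cup S_T$. Count the numbers $n_a$ with respect to $S\cup S_T$.
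\begin{itemize}
\item If $a\notin H$, then $f_S$ depends on $a$ through at most one value $D_{a,u}$, and $u=u(a)$ if $a\in T$. By \eqref{law}, the operator of $a$ introduces no dependence on $\theta$. If $a\in T_1$, it annihilates $f_S$.
\item If $a\in H$, only its seed and at most $n_a$ of its bits $F$ are involved. Their weights are affine in $\theta$, so the operator of $a$ raises the degree in $\theta$ by at most $1+n_a$.
\end{itemize}
By (B), either $Pf=0$ or $|T_0\cup T_1|\le12k$. Moreover, $Pf$ has degree at most $36k$ in $\theta$ and at most $36k$ in the bits $F$.

Now compute $\E_\theta(Pf)^2$. The values $D_{a,u(a)}$ for $a\in T_2$ have a true law that does not depend on $\theta$. The seeds in $T_0\cup T_1$ contribute at most $12k$ affine factors that are nonnegative on the disc. For the bits we use \eqref{var}, with variances $\frac{\sigma_u}2(1-\frac{\sigma_u}2)$; the second factor is nonnegative on the disc. We obtain a nonnegative mixture of the integrands of Lemma~\ref{arc}, of degree at most $12k+2\cdot72k=K$. This proves \eqref{psd}.

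\paragraph{Step 6: the value.}
When the blocks are filled as in Step~1, $V_0=V_1=0$. Consider one record block. By (B), at most $36k$ of its records belong to cells that are heavy for it, and the joint signed law of their values $D$ has total variation at most $2^{36k}$. Its other values $D$ are independent, with the laws \eqref{law}. Hoeffding's inequality therefore gives $\tE V\to0$ as $R\to\infty$.

Since $V$ is an average of $\{0,1\}$-valued $5$-juntas $\varphi$, the function $V-V^2$ is the average of the squares $(\varphi-V)^2$. So $\tE V^2\to0$ by \eqref{psd}. The roots $\zeta_a$ have a true law, so Jensen's inequality gives
\[
\tE|e_1+8cY|^2\ge\E|e_1+c\theta|^2\ge1+\delta^2\eta .
\]
By the triangle inequality for the semidefinite form \eqref{psd}, $\liminf_{R\to\infty}\tE|\Gamma_0|^2\ge1+\delta^2\eta$. Choose $J$ large, $\varrho$ small and then $R$ large, so that $\tE|\Gamma|^2>1+\delta^2\eta/2$. Together with \eqref{psd}, this proves (ii) with $c_1=\frac12\delta^2(1600\cdot156)^{-2}$.\qed

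\subsection{The lower bound in Theorem~\ref{main}}

We use the following known result. It combines \cite[Theorem~1.8]{LRS} with the factorization theorem, by which any slack matrix of a formulation of size $s$ has positive semidefinite rank at most $s+1$~\cite{GPT,BPZ}.

\begin{theorem}[Lee, Raghavendra and Steurer]\label{lrs}
Suppose that $f:\{0,1\}^m\to\R_+$ is not a sum of squares of polynomials of degree at most $D$. Then there is $c_f>0$ such that the following holds for all $\nu\ge2m$. Let $\cF$ be a formulation of size $s$. Suppose that there are points $X_x\in\cF$ for $x\in\{0,1\}^\nu$, and affine functions $a_S\ge0$ on $\cF$ for the $m$-subsets $S$ of $[\nu]$, such that $a_S(X_x)=f(x_S)$. Then $s+1\ge c_f(\nu/\log\nu)^{D/2}$.
\end{theorem}

Let $k=\lfloor\sqrt{c_1/\eps}\rfloor$, which is at least $6$ for small $\eps$, and take $\Gamma$ from Proposition~\ref{gadget}. We first pass to Boolean variables. Choose $w\ge2$ and surjections $\FF^w\to\Sigma_j$, and put $W=2^w$. Represent each block by $W$ bits $(x_z)_{z\in\FF^w}$ through the linear map $x\mapsto\sum_zx_zz$. Then $\Gamma$ becomes a function $\widehat\Gamma$ of $mW$ bits. Put $f=1+\eps-|\widehat\Gamma|^2$. It is nonnegative, by (i) applied to evaluation functionals.

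We claim that $f$ is not a sum of squares of polynomials $q$ of degree at most $kW/4$. The characters of $\FF^w$ pull back to the characters indexed by a linear code $\mathcal C\subset\FF^W$ whose nonzero words have weight $W/2$. Choose a word of least weight in each coset of $\mathcal C$. Block by block, write each frequency of $q$ as $\gamma=\gamma_0+\gamma_1$, with $\gamma_0$ a chosen word and $\gamma_1\in\mathcal C$. In a block where $\gamma_1\ne0$, the weight of $\gamma$ is at least $W/4$. So there are at most $k$ such blocks.

The average of $q^2$ over a fibre of the linear map is
\[
\sum_{\gamma_0}\Big(\sum_{\gamma_1}\widehat q(\gamma_0+\gamma_1)\chi_{\gamma_1}\Big)^2 .
\]
This is a sum of squares of sums of $k$-juntas on $(\FF^w)^m$. After restriction to sections of the surjections, a representation of $f$ would contradict (ii), since $\eps\le c_1/k^2$. The claim follows.

Now let $t=6W$, and let $\nu$ be the largest integer with $2^{2^t}\nu^t\le N$. Let $\cF$ be an $(r,\eps)$-accurate formulation for the body $B_{\nu,t}$ defined in \eqref{body}. For $S\subset[\nu]$ of size $mW$, let $C_S$ be the matrix of the quadratic form
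\[
\lambda\mapsto\big|\lambda\big(x\mapsto\widehat\Gamma(x_S)\big)\big|^2 .
\]
It is positive semidefinite of rank at most two. Every $[-1,1]$-valued function of six blocks is a convex combination of the juntas in \eqref{body}, so (i) gives $v(C_S)\le1$. Thus $1+\eps-\langle C_S,X\rangle\ge0$ on $\cF$.

The evaluation functional $\lambda_x$ belongs to $B_{\nu,t}$, and at $X=\lambda_x\lambda_x^T$ this affine function equals $f(x_S)$. By Theorem~\ref{lrs}, the size of $\cF$ is at least
\[
c_f(\nu/\log\nu)^{kW/8}-1=N^{k/48-o(1)} .
\]
This completes the proof of Theorem~\ref{main}.\qed

\appendix

\section{Proof of the upper bound in Theorem~\ref{comb}}

\begin{lemma}\label{dom}
Let $r\ge2$, $k\ge4r$ and $X\in\cF_k$, and let $C\succeq0$ have rank at most $r$. There is $X'\in\operatorname{conv}\{xx^T:x\in B\}$ with
\[
X'\preceq X\qquad\text{and}\qquad\langle C,X-X'\rangle\le176\,(r/k)^2\,v(C).
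\]
\end{lemma}

Since $X'\preceq X$ implies $\langle M,X'\rangle\le\langle M,X\rangle$, the lemma shows that $\cF_k$ is strongly $(r,\eps)$-accurate for $k=\lceil14r/\sqrt\eps\rceil$. This gives the upper bound.

\begin{proof}
Let $X=L(xx^T)$, and normalize so that $v(C)=1$. Write $x^TCx=4|z|^2$, with $z\in\R^r$ linear in $x$. Put $w=|z|^2$ and $j=\lfloor k/2\rfloor-r$, so that $j+1\ge k/4$. By Lemma~\ref{upper} and \eqref{zero}, $\frac12-w\in\cQ_{2r}$. Hence
\begin{equation}\label{loc}
L\big(\sigma\,(1-w)\big)\ge L\big(\sigma\,(\tfrac12-w)\big)\ge0\quad\text{for all sums of squares $\sigma$ of degree}\le4j .
\end{equation}

Let $p$ be the Gegenbauer polynomial of degree $j+1$ for the unit sphere of $\R^{r+1}$, and let $\xi=\xi_{r+1,j}$. Let $q$ be the multiple of $p(s)/(s-\xi)$ with $\E q^2=1$. Then $\E sq^2=\xi$. For a unit vector $u=(u',u'')\in\R^r\times\R$, write
\[
q(u'\cdot z+u''t)=A_u(z)+tB_u(z)\quad\text{modulo }t^2=1-w,
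\]
with $\deg A_u\le j$ and $\deg B_u\le j-1$. Put $V_u=A_u^2+(1-w)B_u^2$. For $|z|\le1$, this is the mean of $q^2$ over the two choices $t=\pm\sqrt{1-w}$.

Averaging $q^2$ and $|u-(z,t)|^2q^2$ over $u$ and over the sign of $t$ gives the polynomial identities
\[
\E_uV_u=1,\qquad\E_u\big[|z-u'|^2V_u+Z_u\big]=2(1-\xi).
\]
Here $Z_u$ is the mean of $(t-u'')^2q^2$ over the sign of $t$. It has the form $A^2+(1-w)B^2$ with $\deg A\le j+1$ and $\deg B\le j$, so $L(Z_u)\ge0$.

Put $R_u=w^j(1-w)B_u^2$. By \eqref{geo}, $W_u=V_u-R_u$ is a sum of squares of degree at most $4j$. Define $x_u=L(W_ux)/L(W_u)$. If $L(W_u)=0$, the inequalities $L(W_ug_i)\ge0$ force $L(W_uxx^T)=0$, and we put $x_u=0$.

The Cauchy--Schwarz inequality gives $L(W_u)x_ux_u^T\preceq L(W_uxx^T)$. As $L(W_ug_i)\ge0$, it follows that $x_u\in B$. Since $\E_uL(W_u)\le1$ and $0\in B$, the matrix $X'=\E_u[L(W_u)x_ux_u^T]$ lies in the required convex hull. By \eqref{loc},
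\[
X-X'=\E_uL(R_uxx^T)+\E_uL\big(W_u(x-x_u)(x-x_u)^T\big)\succeq0 .
\]
A weighted mean minimizes the weighted mean square distance, so
\[
\tfrac14\langle C,X-X'\rangle\le\E_uL(R_uw)+\E_uL\big(W_u|z-u'|^2\big).
\]
The first term equals $L(w^{j+1}(1-\E_uA_u^2))$, which is at most $L(w^{j+1})\le2^{-j-1}$ by \eqref{loc}. The second is at most $\E_uL(V_u|z-u'|^2)\le2(1-\xi)$. By \eqref{zero},
\[
\langle C,X-X'\rangle\le\frac{4\,(2+(r+1)^2)}{(j+1)^2}\le\frac{176\,r^2}{k^2}.\qedhere
\]
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{comb}}

Let $\eps\le10^{-7}$. Put $d=\lfloor r/2\rfloor$, $\eta=8\eps$ and $k=\lfloor d/(800\sqrt\eta)\rfloor$, so that $k\ge d$. Choose a finite set $U$ of unit vectors in $\R^{2d}$ such that $\max_{u\in U}u\cdot z\ge(1-\eta/4)|z|$ for all $z$.

Take $2d+|U|$ groups of $R$ variables in $[-1,1]$. Let $z\in\R^{2d}$ be $d^{-1/2}$ times the vector of averages of the first $2d$ groups. Let $a_u$, for $u\in U$, be the averages of the other groups. Define
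\[
x^TCx=|z|^2,\qquad x^TMx=\frac{32}{\eta^2}\sum_{u\in U}\big(u\cdot z-(1-\eta)a_u\big)^2 .
\]
Then $\operatorname{rank}C\le r$ and $v(C)=2$. If $|z|>1-\eta/2$, some $u\in U$ has $u\cdot z\ge1-3\eta/4$, and then $x^TMx\ge2$. Therefore $x^T(C-M)x\le1-\eta/2=1-4\eps$ on the cube. Put
\[
f(x)=1-2\eps-x^T(C-M)x .
\]

We show that, for large $R$, the restriction of $f$ to $\pm1$ vectors is not a sum of squares of polynomials of degree at most $k$. Given a uniform point $\psi$ of the torus, take independent signed $\pm1$ variables. Their means are $\cos\psi_1,\sin\psi_1,\dots,\cos\psi_d,\sin\psi_d$ in the first $2d$ groups, and $u\cdot e(\psi)/(1-\eta)$ in group $u$. Let $\tE$ be the resulting signed expectation.

In the first $2d$ groups the variances are nonnegative trigonometric polynomials of degree two. In group $u$ the variance is
\[
(1-\eta)^{-2}(h_u-\eta)(h_{-u}-\eta).
\]
By \eqref{var} and Lemma~\ref{torus} with $K=2k$, we have $\tE q^2\ge0$ whenever $\deg q\le k$.

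Given $\psi$, the mean of $z$ is $e(\psi)$, and the mean of $u\cdot z-(1-\eta)a_u$ is zero. Their variances are $O(1/R)$ in absolute value. Hence $\tE f\to-2\eps$ as $R\to\infty$, which proves the assertion. Fix such an $R$.

Let $\cF$ be a strongly $(r,\eps)$-accurate formulation for $[-1,1]^N$. Place $C$ and $M$ on any set $S$ of $(2d+|U|)R$ coordinates, and call the resulting matrices $C_S$ and $M_S$. Strong accuracy gives $1-2\eps-\langle C_S-M_S,X\rangle\ge0$ on $\cF$. At $X=xx^T$ with $x\in\{-1,1\}^N$, this function equals $f(x_S)$. By Theorem~\ref{lrs}, the size of $\cF$ is at least $N^{k/2-o(1)}$. Since $k\ge r/(4800\sqrt{8\eps})$, the theorem follows.\qed

\end{document}
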